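\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\N{\mathbb N}
\def\E{\mathbb E}
\def\cC{\mathcal C}
\def\cH{\mathcal H}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\cZ{\mathcal Z}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Predicting everything that hidden Markov chains predict is possible exactly when their states have nearly sub-Gaussian tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider the binary sources that are forecast with vanishing error by at least one stationary hidden Markov chain. D.~Ryabko and B.~Ryabko showed that no single predictor works for all of them if the chains may have countably many states, although one does if the chains are finite. We locate the boundary between these two cases. Suppose that the states other than the $k$ most likely ones have total probability at most $2^{-k^\gamma}$. Then the minimax error, in bits per symbol, is exactly $1$ for $\gamma\le1$, is $2-\gamma$ for $1\le\gamma\le2$, and is $0$ for $\gamma\ge2$. The formula extends to arbitrary tail bounds, and one predictor attains it for all of them. The proof also gives the minimax redundancy of $k$-state hidden Markov chains when the parameters outnumber the observations.
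\end{abstract}

\section{Introduction}
A forecaster sees binary outcomes one at a time and announces a probability distribution before each of them. Taken together, the forecasts form a measure on infinite sequences, as does the mechanism behind the data. In practice the forecasts are based on a model class $\cC$, for which hidden Markov chains are a common choice. One seldom believes that the data come from a member of $\cC$. A more modest belief is that some member of $\cC$ forecasts them with vanishing average error. Write $\cC^+$ for the set of sources with this property. To act on the belief, one needs a single predictor that works for the whole of $\cC^+$.

D.~Ryabko and B.~Ryabko \cite{RR} proved that there is no such predictor when $\cC$ is the set of stationary ergodic processes. Every predictor loses one bit per symbol on some source in $\cC^+$, which is no better than the guarantee given by a fair coin. Their proof needs only hidden Markov chains with countably many states, and they point out that the answer is positive for finite chains. Their chain is, however, far from finite: the states beyond the $k$th have stationary probability of order $1/k$.

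Here we ask how close to finite the chains must be for prediction to become possible. If the states beyond the $k$th are required to have probability at most $2^{-\phi(k)}$, we show that the least error that can be guaranteed on $\cC^+$ is
\begin{equation}\label{eq:V}
V(\gamma):=\begin{cases}1,&0\le\gamma\le1,\\ 2-\gamma,&1\le\gamma\le2,\\ 0,&2\le\gamma\le\infty,\end{cases}
\end{equation}
where
\begin{equation}\label{eq:gamma}
\gamma:=\liminf_{k\to\infty}\frac{\log\phi(k)}{\log k}.
\end{equation}
Thus the theorem of \cite{RR} keeps its full strength under exponential tails. Prediction remains impossible under tails as light as $2^{-k^{1.99}}$, and it becomes possible precisely at $2^{-k^{2-o(1)}}$.

\noindent{\bf Prior work.} A predictor for the stationary processes themselves goes back to \cite{BR88}. Its error admits no universal rate \cite{Shields}, and universal codes can fail on sequences whose randomness deficiency grows arbitrarily slowly \cite{Vyugin}. The problem of predicting $\cC^+$ was posed in \cite{DR11} and solved there for finite-memory processes; see also \cite[Chapter~6]{DR20}. The closest result to ours is that of \cite{RR}, obtained by showing that $\cC^+$ contains every deterministic sequence. From \cite{BR88,RR} we borrow the device of a chain that makes rare long excursions and then restarts. Deterministic sequences cannot give our lower bound for $\gamma>1$, since those that remain in $\cC^+$ can all be predicted (Theorem~\ref{th:dirac}). We use walks on random graphs instead.

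For hidden Markov chains with $k$ states and binary output, the cumulative regret over $n$ steps is known to be $O(k^2\log n)$; see, e.g., \cite{GB}. Lower bounds of this order, for $n$ large compared with $k$, are given in \cite{HJW}. For fully observed chains on $k$ letters, a transition at $n$ of order $k^2$ was found in \cite{TJW}. After a truncation, the bound $O(k^2\log n)$ yields our positive result for $\gamma>2$. It says nothing when $n\le k^2$, which is the range that decides the case $\gamma\le2$, and we are not aware of an earlier determination of the regret per symbol in that range.

The difficulty there is that the probability of a word may be spread over exponentially many hidden paths. We replace them with one path by means of channel simulation \cite{HJMR}, in the form developed in \cite{LE,LA}. Lemma~\ref{l:rank} below is taken from those works.

\section{Preliminaries}
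Let $\X=\{0,1\}$, let $\cP$ be the set of probability measures on $\X^\infty$, and let $\cS\subset\cP$ consist of the stationary ergodic ones. For a word $x=x_{1..n}$, the probability that the sequence begins with $x$ is written $\mu(x)$, and $\ell_\mu(x):=-\log\mu(x)$. Logarithms are binary and $[k]:=\{1,\dots,k\}$. We write $H$ for entropy, $I$ for mutual information and $D(\cdot\|\cdot)$ for Kullback--Leibler (KL) divergence.

As in \cite{RR}, the error of a predictor $\rho$ on a source $\mu$ is measured by
\begin{align*}
d_n(\mu,\rho)&:=\E_\mu\log\frac{\mu(x_{1..n})}{\rho(x_{1..n})},\\
d(\mu,\rho)&:=\liminf_{n\to\infty}\frac1n d_n(\mu,\rho).
\end{align*}
By the chain rule, $d_n$ is the sum of the expected KL errors of the first $n$ forecasts, so it is nondecreasing in $n$. For $\cC\subset\cP$ put\footnote{The displayed definition in \cite{RR} has the arguments of $d$ in the opposite order. The discussion and the proof there use the order adopted here.}
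\[
\cC^+:=\{\mu\in\cP:\ d(\mu,\nu)=0\text{ for some }\nu\in\cC\}.
\]

A \emph{hidden Markov chain} has a set of states, which is $[k]$ or $\N$, an initial law $\pi$, and probabilities $P(a,s'|s)$ of emitting $a\in\X$ and moving from $s$ to $s'$. It defines the measure
\[
\nu(x_{1..n})=\sum_{s_0,\dots,s_n}\pi(s_0)\prod_{t=1}^nP(x_t,s_t|s_{t-1}).
\]
Call it \emph{plain} if the emitted symbol is a function of the current state $s$. Our upper bounds hold for all hidden Markov chains, and our lower bounds use only plain ones. Let $\cH(k)$ be the set of measures given by chains with at most $k$ states and any initial law.

We need one known fact about sampling \cite{LE,LA}, whose short proof we include.

\begin{lemma}\label{l:rank}
Let $P,Q$ be distributions on a finite set $\cZ$ with $D(Q\|P)<\infty$, and let $\xi_z$, $z\in\cZ$, be independent standard exponential variables. List $\cZ$ in increasing order of $\xi_z/P(z)$, with the $P$-null elements last, and let $r(z)$ be the rank of $z$ in this list. Then the minimizer $Z$ of $\xi_z/Q(z)$ has law $Q$, and
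\[
\E\log r(Z)\le D(Q\|P)+1.
\]
\end{lemma}
\begin{proof}
By the standard properties of exponential variables, $Z$ has law $Q$, and the minimum $\tau$ is a standard exponential independent of $Z$. Given $\tau$ and $Z=z$, the variables $\xi_w-\tau Q(w)$, $w\ne z$, are standard exponentials. An element $w$ precedes $z$ only if $\xi_w\le\tau P(w)Q(z)/P(z)$, and this has conditional probability at most $\tau P(w)Q(z)/P(z)$. Hence $\E(r(Z)\mid Z=z)\le1+Q(z)/P(z)$. Applying Jensen's inequality twice,
\begin{align*}
\E\log r(Z)&\le D(Q\|P)+\E\log\Big(1+\frac{P(Z)}{Q(Z)}\Big)\\
&\le D(Q\|P)+1.\qedhere
\end{align*}
\end{proof}
What matters below is that the list does not depend on $Q$.

\section{Main result}
Let $\phi:\N\to[1,\infty)$ be any nondecreasing function, and define $\gamma$ by \eqref{eq:gamma}. Let $\cH_\phi$ be the set of measures given by irreducible hidden Markov chains whose initial law $\pi$ is stationary and satisfies
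\begin{equation}\label{eq:tail}
\sum_{s>k}\pi(s)\le2^{-\phi(k)}\quad\text{for all large }k.
\end{equation}
Then $\cH_\phi\subset\cS$, and $\cH_\phi$ contains all stationary irreducible finite chains.

\begin{theorem}\label{th:main}
\emph{(i)} For every $\rho\in\cP$ there are $\mu\in\cP$ and a plain $\nu\in\cH_\phi$ such that
\[
d(\mu,\nu)=0\quad\text{and}\quad d(\mu,\rho)\ge V(\gamma).
\]
If the lower limit in \eqref{eq:gamma} is a limit, one can also have $d_n(\mu,\nu)=o(n)$.

\emph{(ii)} There is a predictor $\rho^*\in\cP$, the same for all $\phi$, such that for every $\nu\in\cH_\phi$, uniformly in $x\in\X^n$,
\[
\ell_{\rho^*}(x)\le\ell_\nu(x)+V(\gamma)n+o(n).
\]
Hence $d(\mu,\rho^*)\le d(\mu,\nu)+V(\gamma)$ for every $\mu\in\cP$.

Consequently,
\[
\min_{\rho\in\cP}\ \max_{\mu\in\cH_\phi^+}d(\mu,\rho)=V(\gamma),
\]
with the maximum read as a supremum where it is not attained. A predictor for all of $\cH_\phi^+$ exists if and only if $\gamma\ge2$.
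\end{theorem}

Since $\cH_\phi^+\subset\cS^+$, part (i) for any $\phi$ with $\gamma\le1$ implies the theorem of \cite{RR}.

The idea is that, at a cost of $o(n)$ bits, a chain in $\cH_\phi$ can use about $n^{1/\gamma}$ states, and that substantially later states are too unlikely to matter. We therefore first find a finite chain that is hard to predict (Lemma~\ref{l:lower}), then join a sequence of finite chains into a stationary one (Lemma~\ref{l:glue}), and finally count the words that a finite chain can make likely (Lemma~\ref{l:count}).

\begin{lemma}\label{l:lower}
There is a sequence $\epsilon_n\to0$ with the following property. For all integers $n\ge2$ and $k\in[\sqrt n,n]$ and every $\rho\in\cP$, some plain $\nu\in\cH(k)$ satisfies
\[
d_n(\nu,\rho)\ge\Big(2-\frac{\log n}{\log k}-\epsilon_n\Big)n.
\]
\end{lemma}
\begin{proof}
For small $n$ take $\epsilon_n=1$. For large $n$ put
\begin{align*}
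p&:=\lceil\log n\rceil,& L&:=\lfloor\log(k/p^2)\rfloor,\\
m&:=\lfloor n/L\rfloor,& \Delta&:=\lceil p^2n2^{-L}\rceil.
\end{align*}
Given a map $F:\X^L\times[\Delta]\to\X^L$, let $\nu_F$ be the law of the concatenation of the following blocks $w_1,w_2,\ldots\in\X^L$. Let $\eta_1,\eta_2,\dots$ be independent and uniform on $[\Delta]$, and write $z_i:=(w_i,\eta_i)$. If $i\equiv1\pmod p$, draw $w_i$ uniformly and independently of the past. Otherwise set $w_i:=F(z_{i-1})$. This is a plain chain whose state consists of $i\bmod p$, the block $w_i$, and a position in that block. It has $pL2^L\le k$ states.

Now choose $F$ uniformly at random. The average divergence of a family of distributions from a fixed one is smallest when the latter is their mixture, so
\begin{equation}\label{eq:info}
\E_F\,d_n(\nu_F,\rho)\ge\E_F\,d_{mL}(\nu_F,\rho)\ge I(F;w_{1..m}).
\end{equation}
Given $F$, the blocks are determined by the uniformly drawn ones and the $\eta_i$. Thus
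\[
H(w_{1..m}|F)\le(m/p+1)L+m\log\Delta.
\]

To bound $H(w_{1..m})$, call an index $i$ \emph{stale} if $i\not\equiv1\pmod p$ and $z_{i-1}\in\{z_1,\dots,z_{i-2}\}$. This event is determined by $z_{1..i-1}$. In generating $z_{1..i-1}$, the map $F$ is evaluated only at points among $z_1,\dots,z_{i-2}$. So if $i$ is not stale, then $z_i$ is conditionally uniform given $z_{1..i-1}$. For $i\le m$, the probability that $i$ is not stale but $i+1$ is stale is therefore at most $n/(2^L\Delta)\le p^{-2}$. Among any $p$ consecutive indices one is not stale. By the union bound, each $i\le m$ is stale with probability at most $1/p$, and
\[
H(w_{1..m})\ge\sum_{i=1}^mH(w_i|z_{1..i-1})\ge mL(1-1/p).
\]
We conclude that
\[
I(F;w_{1..m})\ge mL\Big(1-\frac2p-\frac{\log\Delta}{L}\Big)-L.
\]
Uniformly in $k\in[\sqrt n,n]$, we have $L=\log k+O(\log\log n)$, $\log\Delta=\log(n/k)+O(\log\log n)$ and $mL=n-O(\log n)$. The last bound is thus $(2-\log n/\log k)n-o(n)$, and by \eqref{eq:info} some $\nu_F$ has the required property.
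\end{proof}

Divide time into epochs, the $j$th of length $T_j+1$ and ending at time $n_j$, where
\[
T_j:=\lceil2^{\sqrt j}\rceil,\qquad n_j:=\sum_{i\le j}(T_i+1).
\]
Since $T_j/T_{j-1}\to1$, we have $T_j=o(n_{j-1})$.

\begin{lemma}\label{l:glue}
Let $k_1\le k_2\le\cdots$, and let $\nu_j\in\cH(k_j)$ be plain. Let $\mu$ be the law of the concatenation $c_1Y_1c_2Y_2\cdots$ of independent pieces, where $c_j$ is a fair bit and $Y_j\in\X^{T_j}$ is drawn from $\nu_j$. Then there is a plain $\nu\in\cH_\phi$ such that, for all $j$ and all words $x$ of length at most $n_j$,
\[
\ell_\nu(x)\le\ell_\mu(x)+j\phi(2+jk_j)+O(j^2).
\]
The implied constant is absolute.
\end{lemma}
\begin{proof}
States $1$ and $2$ emit $0$ and $1$, respectively, and form the \emph{hub}. Moving to the hub means moving to one of these two states uniformly at random. After them come, in order, disjoint sets $B_1,B_2,\dots$, where $B_j$ is a copy of the set of states that the chain of $\nu_j$ can reach, with the same emitted symbols. The states in $B_j$ have numbers at most $K_j:=2+jk_j$.

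From the hub, the chain enters $B_j$ with probability
\[
q_j:=2^{-j-\phi(K_j)}/T_j,
\]
at a state drawn from the initial law of $\nu_j$. With the remaining probability it moves to the hub. From a state in $B_j$ it moves to the hub with probability $1/T_j$, and otherwise makes a transition of $\nu_j$.

This chain is irreducible, and the mean return time to the hub is $1+\sum_jq_jT_j\le2$. It therefore has a stationary law $\pi$. The two hub states have equal masses, whose sum is at least $1/2$, and
\[
\pi(B_j)\le q_jT_j=2^{-j-\phi(K_j)}.
\]
If $B_j$ contains a state greater than $k$, then $\phi(K_j)\ge\phi(k)$. Summing over these $j$ gives \eqref{eq:tail} for all $k\ge2$. So the chain started from $\pi$ defines a plain $\nu\in\cH_\phi$.

A visit to $B_i$ lasts exactly $T_i$ steps with probability $(1-1/T_i)^{T_i-1}/T_i\ge1/(3T_i)$. Consider the event that, successively for $i=1,\dots,j$, the chain spends one step in the hub and then exactly $T_i$ steps in $B_i$. Given this event, the first $n_j$ symbols have law $\mu$. Hence
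\[
\nu(x)\ge\frac{\mu(x)}2\prod_{i\le j}\frac{q_i}{3T_i}
\]
for all words $x$ of length at most $n_j$. Taking logarithms completes the proof.
\end{proof}

For the upper bound, let $A(n,k,\ell)$ be the set of words $x\in\X^n$ such that $\ell_\nu(x)\le\ell$ for some $\nu\in\cH(k)$. The chain $\nu$ may depend on $x$.

\begin{lemma}\label{l:count}
Fix $\alpha\in[1/2,1)$ and let $k:=\lfloor n^\alpha\rfloor$. Uniformly in $0\le\ell\le n$,
\[
\log|A(n,k,\ell)|\le\frac{\alpha}{1-\alpha}\,\ell+o(n).
\]
\end{lemma}
\begin{proof}
Let $n$ be large, and put
\begin{align*}
p&:=\lceil\log n\rceil,& b&:=\lceil\sqrt{\log n}\,\rceil,\\
m&:=\lfloor n/b\rfloor,& J&:=\lfloor n/(kp^3)\rfloor,
\end{align*}
and $\cZ:=\X^b\times[k]$. Take $x\in A(n,k,\ell)$ and a chain $\nu$ on $[k]$, with initial law $\pi$, such that $\ell_\nu(x)\le\ell$. Cut $x_{1..mb}$ into blocks $y_1,\dots,y_m\in\X^b$. Let $P_s$ be the law on $\cZ$ of the next $b$ symbols and the state reached after them, starting from $s$.

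\emph{Step 1: the conditional law of the path.} Let $S_0,\dots,S_m$ be the states at times $0,b,\dots,mb$, conditioned on the output $x_{1..mb}$. Their joint law is
\begin{equation}\label{eq:post}
\frac{\pi(s_0)}{\nu(x_{1..mb})}\prod_{t=1}^mP_{s_{t-1}}(y_t,s_t),
\end{equation}
so they form a time-inhomogeneous Markov chain. For each possible value $s$ of $S_{t-1}$, let $Q_{t,s}$ be the law on $\cZ$ of $(y_t,S_t)$ given $S_{t-1}=s$; its first coordinate is constant. Let $\pi'$ be the law of $S_0$. Then \eqref{eq:post} also equals $\pi'(s_0)\prod_tQ_{t,s_{t-1}}(y_t,s_t)$. Taking expected logarithms of the two expressions, we get
\begin{multline}\label{eq:chain}
\sum_{t=1}^m\E D(Q_{t,S_{t-1}}\|P_{S_{t-1}})\\
=\ell_\nu(x_{1..mb})-D(\pi'\|\pi)\le\ell.
\end{multline}

\emph{Step 2: a path with small ranks.} For each residue $i$ modulo $p$ and each $s\in[k]$, take an independent family of standard exponential variables indexed by $\cZ$. Use it and $P_s$ to form a list as in Lemma~\ref{l:rank}. This gives $pk$ lists, indexed by $(i,s)$.

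Define states $u_t,u'_t$ for $t=1,\dots,m$ as follows. If $t\equiv1\pmod p$, draw $u_t$ from the law of $S_{t-1}$, using new independent randomness; call this a \emph{restart}. Otherwise set $u_t:=u'_{t-1}$. Next apply Lemma~\ref{l:rank} with $Q=Q_{t,u_t}$ to the family indexed by $(t\bmod p,u_t)$. The selected element has the form $(y_t,u'_t)$, which defines $u'_t$. Let $r_t$ be its rank in the corresponding list.

The state $u_t$ depends only on the latest restart and on the families used since then, whose residues differ from $t\bmod p$. It is therefore independent of all families with residue $t\bmod p$. By induction from the latest restart, $u_t$ has the law of $S_{t-1}$, $u'_t$ has the law of $S_t$, and
\[
\E\log r_t\le\E D(Q_{t,S_{t-1}}\|P_{S_{t-1}})+1.
\]
Different stretches between restarts share the same lists and are dependent, but we only need to add expectations. By \eqref{eq:chain}, some realization satisfies
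\begin{equation}\label{eq:ranks}
\sum_{t=1}^m\log r_t\le\ell+m.
\end{equation}
Fix such a realization.

\emph{Step 3: a description of $x$.} Record
\begin{enumerate}
\item[(a)] the first $\min\{J,|\cZ|\}$ entries of every list;
\item[(b)] the states $u_t$ at the restarts;
\item[(c)] the last $n-mb<b$ symbols of $x$;
\item[(d)] for every $t$ a \emph{label}, which is the number $r_t$ if $r_t\le J$, and the pair $(y_t,u'_t)\in\cZ$ otherwise.
\end{enumerate}
These data determine $x$ without reference to $\nu$. Indeed, once $u_t$ is known, the label and (a) give $y_t$ and $u'_t$, and then $u_{t+1}$ is either $u'_t$ or is read from (b).

The logarithm of the number of possibilities for (a)--(c) is at most
\[
pkJ(b+\log k)+(m/p+1)\log k+b=o(n),
\]
because $pkJ\le n/p^2$. To count the possibilities for (d), give a label $r\in[J]$ the weight $r^{-1-1/b}$, and a label in $\cZ$ the weight $1/|\cZ|$. The weights of all labels add up to at most $b+2$. Let
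\[
\theta_n:=\max\Big\{1+\frac1b,\ \frac{b+\log k}{\log J}\Big\},
\]
so that $\theta_n\to\alpha/(1-\alpha)$. The $t$th label has weight at least $r_t^{-\theta_n}$. This is clear for $r_t\le J$, and for $r_t>J$ it follows from $1/|\cZ|\ge J^{-\theta_n}$.

By \eqref{eq:ranks}, the product of the weights of our $m$ labels is at least $2^{-\theta_n(\ell+m)}$. The sum of such products over all label sequences is at most $(b+2)^m$. So at most $(b+2)^m2^{\theta_n(\ell+m)}$ sequences can occur in (d). As $m\log(b+2)=o(n)$ and $\ell\le n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) For $\gamma\ge2$, take $\mu=\nu$ concentrated on the zero sequence. Suppose $\gamma<2$, and let $\alpha_0:=1/\max\{1,\gamma\}$. Then $\alpha_0>1/2$ and $2-1/\alpha_0=V(\gamma)$.

We first choose the numbers of states. For a fixed $a\in[1/2,\alpha_0)$, the increasing sequence $K_j(a):=2+j\lceil T_j^a\rceil$ satisfies $\log K_j(a)\sim a\sqrt j$. In particular, the ratio of the logarithms of consecutive terms tends to $1$. Since $\phi$ is nondecreasing, the lower limit \eqref{eq:gamma} is unchanged when taken along this sequence. Therefore
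\[
\liminf_{j\to\infty}\frac{\log\phi(K_j(a))}{\log T_j}=a\gamma<1,
\]
and for infinitely many $j$ we have
\begin{equation}\label{eq:good}
\phi(K_j(a))\le T_j/j^2.
\end{equation}
If \eqref{eq:gamma} is a limit, then \eqref{eq:good} holds for all large $j$.

Take values of $a$ increasing from $1/2$ to $\alpha_0$. As $j$ grows, keep each value until \eqref{eq:good} has held for it at least once, and then pass to the next. This gives a nondecreasing sequence $a_j\to\alpha_0$ such that \eqref{eq:good} holds with $a=a_j$ for infinitely many $j$, which we call \emph{good}. If \eqref{eq:gamma} is a limit, also postpone each change until \eqref{eq:good} holds for the new value at all later indices. Then all large $j$ are good. Set $k_j:=\lceil T_j^{a_j}\rceil$. This sequence is nondecreasing, and $\sqrt{T_j}\le k_j\le T_j$.

Next we choose the chains $\nu_j$ in Lemma~\ref{l:glue}, one at a time. We may assume that $\rho$ is positive on all words, since averaging it with the fair-coin measure does not increase $d(\cdot,\rho)$. The chains $\nu_1,\dots,\nu_{j-1}$ fix the law of $U:=c_1Y_1\cdots Y_{j-1}c_j$. Let $\rho_j:=\E\,\rho(\cdot|U)$ be the average of the laws that $\rho$ assigns to the continuation of $U$. Lemma~\ref{l:lower} gives a plain $\nu_j\in\cH(k_j)$ with
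\[
d_{T_j}(\nu_j,\rho_j)\ge(2-1/a_j-\epsilon_{T_j})T_j.
\]

Let $\mu$ and $\nu$ be the measures in Lemma~\ref{l:glue}. As $Y_j$ is independent of $U$, the chain rule and the convexity of the divergence give
\begin{align*}
d_{n_j}(\mu,\rho)-d_{n_{j-1}}(\mu,\rho)&\ge\E\,d_{T_j}(\nu_j,\rho(\cdot|U))\\
&\ge d_{T_j}(\nu_j,\rho_j).
\end{align*}
Summing, $d_{n_j}(\mu,\rho)\ge(V(\gamma)-o(1))n_j$. Since $d_n$ is nondecreasing and $n_j/n_{j-1}\to1$, we obtain $d(\mu,\rho)\ge V(\gamma)$. On the other hand, for good $j$ and $n_{j-1}<n\le n_j$, Lemma~\ref{l:glue} and \eqref{eq:good} give
\[
d_n(\mu,\nu)\le T_j/j+O(j^2)=o(n).
\]
This proves both assertions about $\nu$.

(ii) The sets $A(n,k,\ell)$ contain the zero word, so they are nonempty. Let $\lambda_{n,k,\ell}$ be the law of a uniform element of $A(n,k,\ell)$ followed by zeros, and let $\lambda$ be the fair-coin measure. Define
\[
\rho^*:=\frac\lambda2+\frac12\sum_{n\ge1}\frac1{n^3(n+1)}\sum_{k,\ell=1}^n\lambda_{n,k,\ell}.
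\]
For $x\in\X^n$ we have $\ell_{\rho^*}(x)\le n+1$, which settles the case $\gamma\le1$.

Fix $\alpha\in[1/2,1)$, and put $\theta:=\alpha/(1-\alpha)\ge1$ and $k:=\lfloor n^\alpha\rfloor$. Uniformly in $\nu\in\cH(k)$ and $x\in\X^n$,
\begin{equation}\label{eq:mult}
\ell_{\rho^*}(x)\le\min\{n,\theta\ell_\nu(x)\}+o(n).
\end{equation}
If $\ell_\nu(x)>n$, the minimum is $n$ and there is nothing more to prove. Otherwise apply Lemma~\ref{l:count} with $\ell=\max\{1,\lceil\ell_\nu(x)\rceil\}$. The minimum of two numbers is at most their weighted mean, here with weights $1-1/\theta=2-1/\alpha$ and $1/\theta$. So \eqref{eq:mult} implies
\begin{equation}\label{eq:add}
\ell_{\rho^*}(x)\le\ell_\nu(x)+(2-1/\alpha)n+o(n).
\end{equation}

Now let $\nu\in\cH_\phi$ with $\gamma>1$. Delete all states beyond $k$, and redirect to state $1$ their initial mass and the transitions into them. This gives $\nu'\in\cH(k)$, in which no path that stays in $[k]$ has lost probability. By stationarity and \eqref{eq:tail}, for large $n$,
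\begin{equation}\label{eq:trunc}
\sum_{x\in\X^n}\max\{0,\nu(x)-\nu'(x)\}\le(n+1)2^{-\phi(k)}.
\end{equation}
If $\alpha>1/\gamma$, then $\phi(k)\ge2n$ for large $n$. Thus $\nu(x)\le\nu'(x)+2^{-n}$, and
\[
\min\{n,\theta\ell_{\nu'}(x)\}\le\theta\min\{n,\ell_{\nu'}(x)\}\le\theta\ell_\nu(x)+\theta.
\]
Applying \eqref{eq:mult} to $\nu'$, we see that \eqref{eq:mult} and \eqref{eq:add} hold for $\nu$ as well. Letting $\alpha$ decrease to $\max\{1/2,1/\gamma\}$ proves the bound on $\ell_{\rho^*}$. The bound on $d(\mu,\rho^*)$ follows by taking $\mu$-expectations.
\end{proof}

\subsection{Deterministic sources, finite chains and tightness}
The proof in \cite{RR} shows that $\cS^+$ contains the Dirac measure $\delta_x$ of every $x\in\X^\infty$. This property has a threshold of its own, which lies strictly below the threshold for prediction.

\begin{theorem}\label{th:dirac}
The set $\cH_\phi^+$ contains all Dirac measures if and only if $\gamma\le1$. If $\gamma>1$, then $d(\delta_x,\rho^*)=0$ for every $\delta_x\in\cH_\phi^+$.
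\end{theorem}
\begin{proof}
Let $\gamma>1$. We have shown that \eqref{eq:mult} holds, with a finite $\theta$, for every $\nu\in\cH_\phi$. So $d(\delta_x,\nu)=0$ implies $d(\delta_x,\rho^*)=0$. A sequence that always takes a symbol of $\rho^*$-conditional probability at most $1/2$ has $d(\delta_x,\rho^*)\ge1$, so its Dirac measure is not in $\cH_\phi^+$.

Let $\gamma\le1$, and take $k_j=T_j^{1-o(1)}$ as in the proof of Theorem~\ref{th:main}(i). Write a given $x$ as $c_1y_1c_2y_2\cdots$, with $c_j\in\X$ and $y_j\in\X^{T_j}$. It suffices to find plain $\nu_j\in\cH(k_j)$ for which $\ell_{\nu_j}(y_j)$ is finite and $o(T_j)$. Lemma~\ref{l:glue} then gives $\ell_\nu(x_{1..n_j})=o(n_j)$ along the good $j$.

For small $j$ use a fair coin, which needs two states. For large $j$, write $T=T_j$ and $k=k_j$, and put
\[
L:=\Big\lfloor\log\frac k{2\log T}\Big\rfloor,\quad m:=\lceil T/L\rceil,\quad\Delta:=\lceil m2^{-L}\rceil.
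\]
Pad $y_j$ with zeros and cut it into $m$ blocks of length $L$. Partition $[m]$ into groups of size at most $\Delta$, so that the indices in each group carry the same block. At most $2^L+m/\Delta\le2^{L+1}$ groups are needed.

The chain starts in the group of index $1$. It spells out the block of its current group, picks an index $i$ uniformly from that group, and moves to the group of $i+1$, taken modulo $m$. It has at most $L2^{L+1}\le k$ states, and it produces $y_j$ with probability at least $\Delta^{-m}$. Since $L\sim\log T$, we have $\log\Delta=o(L)$, and so $m\log\Delta=o(T)$.
\end{proof}

The lemmas also settle the corresponding question for finite chains whose size grows with the sample.

\begin{corollary}
Let $k=k(n)\ge2$ satisfy $\log n/\log k\to\gamma\in[0,\infty]$. Then the minimax redundancy and the minimax regret,
\begin{gather*}
\inf_\rho\sup_{\nu\in\cH(k)}d_n(\nu,\rho),\\
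\inf_\rho\sup_{\nu\in\cH(k)}\max_{x\in\X^n}\log\frac{\nu(x)}{\rho(x)},
\end{gather*}
are both equal to $V(\gamma)n+o(n)$.
\end{corollary}
\begin{proof}
The first quantity is nonnegative and at most the second, which is at most $n$. For $\gamma<2$, the lower bound is Lemma~\ref{l:lower} with $\min\{k,n\}$ states. For $\gamma>1$, the upper bound is \eqref{eq:add} with $\alpha$ decreasing to $\max\{1/2,1/\gamma\}$.
\end{proof}

\subsection{Other requirements on the error}
One may assume more about the source, namely that the error of its hidden Markov predictor vanishes at a polynomial rate. This has the same effect as making the tails lighter.

\begin{theorem}
Suppose that \eqref{eq:gamma} is a limit, and let $0<\beta<1$. Let $\cC$ be the set of all $\mu\in\cP$ such that $d_n(\mu,\nu)=O(n^\beta)$ for some $\nu\in\cH_\phi$. Then
\[
\min_{\rho\in\cP}\ \sup_{\mu\in\cC}d(\mu,\rho)=V(\gamma/\beta),
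\]
and $\rho^*$ attains the minimum.
\end{theorem}
\begin{proof}
For the lower bound we may assume $\gamma/\beta<2$. Repeat the proof of Theorem~\ref{th:main}(i) with $\alpha_0:=1/\max\{1,\gamma/\beta\}$. Now $a\gamma<\beta$ for $a<\alpha_0$, so the right-hand side of \eqref{eq:good} can be replaced by $T_j^\beta/j^2$, and all large $j$ are good. This yields $d_n(\mu,\nu)=O(n^\beta)$ and $d(\mu,\rho)\ge2-1/\alpha_0=V(\gamma/\beta)$.

For the upper bound we may assume $\gamma/\beta>1$. Let $d_n(\mu,\nu)=O(n^\beta)$ with $\nu\in\cH_\phi$. Take $\alpha\in[1/2,1)$ with $\alpha>\beta/\gamma$, and let $k$ and $\nu'$ be as in \eqref{eq:trunc}. Then $\phi(k)/n^\beta\to\infty$. By \eqref{eq:trunc}, the set $G:=\{x\in\X^n:\nu(x)>2\nu'(x)\}$ satisfies $\nu(G)\le2(n+1)2^{-\phi(k)}$. The data processing inequality gives
\[
\mu(G)\log\frac1{\nu(G)}\le d_n(\mu,\nu)+1,
\]
so $\mu(G)\to0$. On $G$ we have $\log(\nu(x)/\rho^*(x))\le n+1$. Off $G$, the same quantity is at most $(2-1/\alpha)n+o(n)$, by \eqref{eq:add} applied to $\nu'$. Taking $\mu$-expectations and adding $d_n(\mu,\nu)$, we get $d(\mu,\rho^*)\le2-1/\alpha$. Finally, let $\alpha$ decrease to $\max\{1/2,\beta/\gamma\}$.
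\end{proof}

One may also ask less of the predictor. Keep the set $\cH_\phi^+$, but require only that
\begin{equation}\label{eq:abs}
\liminf_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\E_\mu\big|\mu(1|x_{1..t})-\rho(1|x_{1..t})\big|=0
\end{equation}
for all $\mu\in\cH_\phi^+$. The threshold is still $\gamma=2$. For $\gamma\ge2$, the predictor $\rho^*$ satisfies \eqref{eq:abs} by Pinsker's and Jensen's inequalities.

Conversely, suppose that $\rho$ satisfies \eqref{eq:abs}. Let $\rho_\epsilon$ replace each forecast $Q$ of $\rho$ by $Q_\epsilon:=(1-\epsilon)Q+\epsilon/2$. For any distribution $P$ on $\X$ and any $a\in\X$,
\[
(1-\epsilon)\frac{P(a)}{Q_\epsilon(a)}\le1+\frac2\epsilon|P(1)-Q(1)|.
\]
Hence
\[
D(P\|Q_\epsilon)\le-\log(1-\epsilon)+\frac3\epsilon|P(1)-Q(1)|,
\]
so $d(\mu,\rho_\epsilon)\le-\log(1-\epsilon)$ on $\cH_\phi^+$. The mixture $\sum_{i\ge1}2^{-i}\rho_{1/(i+1)}$ then has zero error $d$ on $\cH_\phi^+$, and Theorem~\ref{th:main} forces $\gamma\ge2$. The same holds for squared error, because the mean of a quantity in $[0,1]$ tends to zero exactly when its mean square does.

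Thus the point at which prediction of $\cH_\phi^+$ becomes possible is the same whether the predictor is judged by KL, absolute or squared error.

\end{document}
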